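\documentclass[twoside,11pt]{article}

\usepackage{amsfonts,amssymb,amsmath}
\usepackage{enumerate}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{\bfseries Theorem}[section]
\newtheorem{defi}{\bfseries Definition}[section]
\newtheorem{lem}{\bfseries Lemma}[section]
\newtheorem{prop}{\bfseries Proposition}[section]
\newtheorem{cor}{\bfseries Corollary}[section]
\newtheorem{rem}{\it Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Min}{\mathop{\rm Min}}
\newcommand{\Ker}{\mathop{\rm Ker}}
\newcommand{\Img}{\mathop{\rm Im}}
\newcommand{\pos}[1]{\lfloor #1\rfloor_+}
\newcommand{\nega}[1]{\lfloor #1\rfloor_-}
\newenvironment{pf}{\smallskip\noindent{\em Proof}\quad}{\hfill$\Box$\medskip}

\title{\Large\bf Generalized Reduced Jacobian Method without Nondegeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\small
\noindent
{\bf Abstract} \quad
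El Maghri and Elboulqe recently proved that the accumulation points of their generalized reduced
Jacobian (GRJ) method are Pareto KKT-stationary, provided that the feasible set is nondegenerate
and that the successive bases have the so-called basis property. We remove both assumptions
without altering the search direction. The main step is a pivoting theorem: at every feasible
point, degenerate or not, there is a basis whose reduced Jacobian direction respects all the
active bounds, including those of the basic variables. With a basis rule derived from this
theorem and a fraction-to-the-boundary test in the line search, the method is globally convergent
under a constant rank condition, which holds on every nondegenerate set and on every polytope.
The differentiability required of the weight function is replaced by an integral condition, which
is sharp for nondegenerate problems and for a single criterion. A variant reaches
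$\varepsilon$-stationarity in $O(\varepsilon^{-2})$ iterations. Finally, an example shows that
under the Mangasarian--Fromovitz condition alone, the method may fail for every choice of
bases.\\[.3cm]
{\bf Keywords} \quad Multicriteria optimization. Reduced Jacobian method. Degeneracy. Pivoting.
Constant rank condition. Iteration complexity.
}

\section{Introduction}

When several criteria are minimized under constraints, it is often desirable that each iterate be
feasible and improve all the criteria, so that the computation can be interrupted at any time.
Reduced gradient methods are well suited to this purpose. They use the equality constraints to
eliminate a set of basic variables, and they move the other variables by an explicit formula.
This formula, however, ignores the bounds on the basic variables. If one of these variables is
at a bound, or is approaching one, the step may be blocked.

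\smallskip

The method goes back to Wolfe \cite{wol} for linear constraints and to Abadie and Carpentier
\cite{aba} for nonlinear ones. Its classical convergence theory \cite{hua,mok,sme} avoids
blocking by assuming nondegeneracy and by controlling the changes of basis. El Maghri and
Elboulqe extended the method to several criteria, first under linear constraints \cite{el2,el4}
and then under nonlinear ones \cite{grj}. Their main result \cite[Theorem 5.1]{grj} states that
the accumulation points of the generalized reduced Jacobian (GRJ) algorithm are Pareto
KKT-stationary under three hypotheses. The first is that every feasible point is nondegenerate.
The second is that the function $\phi$ which weights the direction is continuous, and
differentiable at $0$. The third is the basis property $({\cal H})$: a basis which is
nondegenerate along a subsequence tending to a nonstationary point stays nondegenerate in the
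limit. No rate of convergence is given.

\smallskip

For one criterion and linear constraints, degeneracy in reduced gradient algorithms was treated by
Dembo and Klincewicz \cite{dem}, through bases containing as many free variables as possible, and
by Han and Hu \cite{han}. With several criteria, one cannot fall back on an edge of the feasible
cone as the simplex method does. For instance, $(x_1-2x_2,\,x_2-2x_1)$ decreases along the
diagonal of the positive quadrant but along neither of its edges. Multicriteria methods based on
other directions converge under conditions of Mangasarian--Fromovitz type \cite{ans,ber,geb}. For
one criterion, the augmented Lagrangian method, whose iterates need not be feasible, requires
only an error bound \cite{and}. These results do not apply to the reduced Jacobian iteration.

\smallskip

In the present study, we show that degeneracy can be resolved while keeping the direction of
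\cite{grj} exactly as it is. Theorem \ref{pivot} provides, at any feasible point and in finitely
many steps, a basis for which this direction violates no active bound. Moreover, each active
basic variable leaves its bound at least as fast, up to a constant, as every variable on which it
depends. This margin absorbs the curvature of the constraints. We do not know of an earlier
statement of this kind, even for one criterion. Our main result, Theorem \ref{main}, replaces
nondegeneracy by a constant rank condition and dispenses with $({\cal H})$. Besides the choice of
the basis, the only change to the algorithm is that a step may not more than halve the distance
from a variable to its bounds. Theorem \ref{rate} gives an $O(\varepsilon^{-2})$ iteration bound
for a variant which uses Zoutendijk's $\varepsilon$-active sets \cite{zou}. This is the order
known for multicriteria steepest descent without constraints \cite{fvv}. The last section
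examines the hypotheses through three examples.

\section{Efficiency and degeneracy}

We consider the problem
$$
\text{(MOP)} \qquad \Min\ F(x) \quad \text{subject to} \quad G(x)=0, \;\; a\leq x\leq b,
$$
where $F=(f_1,\ldots,f_r):\R^n\to\R^r$ and $G:\R^n\to\R^m$ are continuously differentiable, and
$a<b$ in $\R^n$. The feasible set $S$ is compact. As in \cite{grj}, the Jacobian matrix
$A(x):=JG(x)$ is assumed to have rank $m<n$ on $S$. Inequalities between vectors are
componentwise, and a scalar appearing in such an inequality stands for a constant vector. We use
the Euclidean norm and the induced matrix norm, and we write $\pos{t}=\max(0,t)$ and
$\nega{t}=\max(0,-t)$. The unit simplex of $\R^r$ is $\Lambda$. For an index set $J$ with
complement $J^c$, the matrix $A_J$ consists of the columns of $A$ indexed by $J$.

\smallskip

The {\em slack} and the {\em inward sign} of the $i$th variable are
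$$
s_i(x)=\min(x_i-a_i,\,b_i-x_i),\qquad
\sigma_i(x)=\begin{cases}\ \ 1&\text{if } x_i-a_i\leq b_i-x_i,\\ -1&\text{otherwise.}\end{cases}
$$
The bounds thus read $s(x)\geq0$. For $x\in S$, the active set is $I(x)=\{i: s_i(x)=0\}$, and
the linearized cone is
$$
{\cal C}_S(x)=\{d\in\Ker A(x):\ \sigma_id_i\geq0\ \ \forall i\in I(x)\}.
$$

\begin{defi}\label{kkt}\em
A point $x\in S$ is {\em Pareto KKT-stationary} if there are $\lambda\in\Lambda$ and $u\in\R^m$
such that $z=JF(x)^T\lambda+A(x)^Tu$ satisfies $z_i=0$ for $i\notin I(x)$ and $\sigma_iz_i\geq0$
for $i\in I(x)$.
\end{defi}

This is the condition of \cite[Theorem 2.2]{grj}, which is necessary for local weak efficiency
under Abadie's constraint qualification. At such a point no $d\in{\cal C}_S(x)$ satisfies
$JF(x)d<0$, because $\lambda\cdot JF(x)d=z\cdot d\geq0$.

\begin{defi}\em
A point $\bar x\in S$ is said to
\begin{enumerate}[(a)]
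\item be {\em nondegenerate}, if $A_{I(\bar x)^c}(\bar x)$ has rank $m$;
\item satisfy the {\em constant rank condition} $({\cal CR})$, if for every $J\subseteq I(\bar x)$
the rank of $A_{J^c}(y)$ is constant for $y$ near $\bar x$.
\end{enumerate}
\end{defi}

\begin{rem}\em
Condition $({\cal CR})$ is Janin's constraint qualification \cite{jan}, in the relaxed form of
\cite{min}, written for (MOP). It holds at every nondegenerate point, where all the ranks
concerned are equal to $m$. It holds everywhere if $G$ is affine, however degenerate the polytope
$S$ may be. It also holds if $G$ is an affine function of $(h_1(x_1),\ldots,h_n(x_n))$, where the
derivatives $h_i'$ do not vanish.
\end{rem}

\section{GRJ strategy}

A {\em basis} of a matrix $A$, of any rank, is the index set $B$ of a maximal independent family
of columns. We put $N=B^c$ and define the {\em tableau} $T=(T_{ij})_{i\in B,\,j\in N}$ by
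$A_N=-A_BT$. Then $Ad=0$ if and only if $d_B=Td_N$. If $E$ is an index set and $B$ contains a
basis $B_0$ of $A_{E^c}$, then
\begin{equation}\label{supp}
B\setminus B_0=B\cap E,\qquad T_{ij}=0\quad(i\in B\cap E,\ j\in N\setminus E).
\end{equation}

A basis of $A(x)$ is called a basis at $x$. In this case $T(x)=-A_B(x)^{-1}A_N(x)$, and the
generalized reduced Jacobian is
$$
U_N(x)=JF_N(x)+JF_B(x)T(x).
$$
Given $x\in S$, a basis $B$ at $x$ and $d\in\Ker A(x)$, the implicit function theorem yields a
unique continuous {\em arc} $t\mapsto x(t)$, on a maximal interval $[0,t^+[$, such that
$$
x(0)=x,\qquad x_N(t)=x_N+td_N,\qquad G(x(t))=0,\qquad \det A_B(x(t))\neq0.
$$
This is the curve $(\psi(x_N+td_N),x_N+td_N)$ of \cite{grj}, and $x_B'(t)=T(x(t))d_N$. As in the
convergence analysis of that paper, we assume that it is evaluated exactly.

\smallskip

Following \cite{dem}, we build bases by first taking as many variables as possible away from their
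bounds. The volume of an index set $J$ is $\det(A_J^TA_J)^{1/2}$, and it is $1$ if $J$ is empty.
Fix $\eta\in\,]0,1]$. A {\em core for $E$} at $x$ is a basis of $A_{E^c}(x)$ whose volume is at
least $\eta$ times that of any other basis of $A_{E^c}(x)$.

\smallskip

The next result collects the local properties of the arcs. Its last assertion gives a first-order
condition which keeps a basic variable from moving towards its bound.

\begin{prop}\label{arc}
Let $({\cal CR})$ hold at $\bar x\in S$, let $\bar I=I(\bar x)$ and let $\kappa\geq1$. There are
an open ball $V$ centred at $\bar x$, constants $\tau>0$ and $K\geq1$, and a nondecreasing function
$\omega$ with $\omega(0^+)=0$, such that the following holds for every $x\in S\cap V$.
\begin{enumerate}[(i)]
\item $s_i(x)>\tau$ for $i\notin\bar I$. A basis at $x$ which contains a core for some
$E\subseteq\bar I$ is a basis at $\bar x$.
\end{enumerate}
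Moreover, every basis $B$ at $\bar x$ is a basis throughout $V$, with $\|A_B^{-1}\|\leq K$ and
$\|U_N\|\leq K$. For such a basis, for $d\in\Ker A(x)$ and for $t\geq0$ with $t\|d_N\|\leq\tau$:
\begin{enumerate}[(i)]
\item[(ii)] $x(t)$ is defined, $\|x(t)-x\|\leq Kt\|d_N\|$,
$\ s_i(x(t))-s_i(x)=\sigma_i(x_i(t)-x_i)$ for $i\in\bar I$, and
\begin{equation}\label{taylor}
F(x(t))\leq F(x)+tU_N(x)d_N+t\|d_N\|\,\omega(t\|d_N\|).
\end{equation}
If $JF$ and $JG$ are locally Lipschitz, one can take $\omega(s)=Ls$ for some $L>0$.
\item[(iii)] Let $i\in B\cap\bar I$ and $h\in\Ker A(x)$ be such that, for all $j\in N$,
\begin{equation}\label{dom}
T_{ij}(x)\neq0\quad\Longrightarrow\quad j\in\bar I\ \text{ and }\ |h_j|\leq\kappa\,\sigma_ih_i.
\end{equation}
Then $\sigma_i(T(y)h_N)_i\geq0$ for all $y\in V$, and
$\ s_i(x(t))\geq s_i(x)-Kt\|d_N-h_N\|$.
\end{enumerate}
\end{prop}

\begin{pf}
There are finitely many index sets, so we can choose a closed ball $V'$ of centre $\bar x$ and
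radius $2\rho$ with the following properties. The ranks in $({\cal CR})$ are constant on $V'$. Each
basis at $\bar x$ remains a basis on $V'$, and the entries of its tableau vary there by at most
$1/(n\kappa)$. The sign $\sigma_i$ is constant on $V'$ for $i\in\bar I$, and $s_i>0$ on $V'$ for
$i\notin\bar I$. Let $K$ bound $1+\|T\|$, $\|A_B^{-1}\|$ and $\|U_N\|$ on $V'$ for all these
bases. Take $V$ of radius at most $\rho$, and take $\tau\leq\rho/K$ smaller than all the slacks
$s_i$, $i\notin\bar I$, on $V'$.\\[0.15cm]
(i) Let $p$ be the rank of $A_{E^c}$ on $V'$. Near $\bar x$, the largest volume of $p$ columns of
$A_{E^c}$ is bounded away from $0$, whereas the volume of a set which is dependent at $\bar x$
tends to $0$. Hence, if $V$ is small enough, a core $B_0$ at $x$ is a basis of $A_{E^c}(\bar x)$.
Let $B\supseteq B_0$ be a basis at $x$. By $({\cal CR})$ with $J=E\setminus B$, the matrix
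$A_{E^c\cup B}(\bar x)$ has rank $m$. Its columns are spanned by those of $A_B(\bar x)$, so $B$ is
a basis at $\bar x$.\\[0.15cm]
(ii) While the arc lies in $V'$, its speed is at most $K\|d_N\|$ and it can be continued. It
therefore exists and stays in $V'$ as long as $t\|d_N\|\leq\tau$. This proves the first three
claims. The derivative of $F(x(t))$ is $U_N(x(t))d_N$. Hence (\ref{taylor}) holds if $\omega(s)$
is the maximum of $\|U_N(y)-U_N(y')\|$ over the bases at $\bar x$ and the points $y,y'\in V'$ with
$\|y-y'\|\leq Ks$. If $JF$ and $JG$ are locally Lipschitz, then $U_N$ is Lipschitz on
$V'$.\\[0.15cm]
(iii) Let $J=\{i\}\cup\{j\in N:T_{ij}(x)\neq0\}$, which is contained in $\bar I$. At $x$, the
columns indexed by $J^c$ are spanned by those indexed by $B\setminus\{i\}$, so that $A_{J^c}(x)$
has rank $m-1$. The same is then true of $A_{J^c}(y)$ for $y\in V'$. Since $B\setminus\{i\}$
remains independent, $T_{ij}(y)=0$ for all $j\in N\setminus J$. If $J=\{i\}$, this gives
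$(T(y)h_N)_i=0$. Otherwise $\sigma_ih_i\geq0$ by (\ref{dom}), and
$$
\sigma_i(T(y)h_N)_i\ \geq\ \sigma_ih_i-\sum_{j\in J\setminus\{i\}}|T_{ij}(y)-T_{ij}(x)|\,|h_j|
\ \geq\ 0.
$$
In both cases $\sigma_i(T(y)d_N)_i\geq-K\|d_N-h_N\|$ on $V'$. It remains to integrate along the
arc.
\end{pf}

We now look for a basis whose own search direction satisfies (\ref{dom}).

\section{GRJ search direction}

It is convenient to work with general data. These are an $r\times n$ matrix $M$, an $m\times n$
matrix $A$ of any rank, signs $\sigma_i=\pm1$, {\em inward weights} $\alpha_i>0$ and {\em outward
weights} $\gamma_i\geq0$. Let $\bar\alpha$ be an upper bound for all the weights. For $v\in\R$, put
$$
p_i(v)=\tfrac12\big(\alpha_i\nega{\sigma_iv}^2+\gamma_i\pos{\sigma_iv}^2\big),\qquad
\delta_i(v)=-p_i'(v)=\sigma_i\big(\alpha_i\nega{\sigma_iv}-\gamma_i\pos{\sigma_iv}\big).
$$
For a basis $B$ of $A$, let $U_N=M_N+M_BT$, and consider
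$$
({\cal P}_B)\qquad \theta_B:=\min_{\lambda\in\Lambda}\ \sum_{i\in N}p_i\big((U_N^T\lambda)_i\big).
$$
The {\em direction of $B$} is the vector $d\in\Ker A$ given by
\begin{equation}\label{dir}
d_i=\delta_i\big((U_N^T\lambda)_i\big)\quad(i\in N),\qquad d_B=Td_N,
\end{equation}
where $\lambda$ solves $({\cal P}_B)$. Note that $\|d_N\|\leq\bar\alpha\|U_N\|$.

\smallskip

Let $\phi:\R\to\R_+$ vanish at $0$ and nowhere else. At a point $x\in S$, the data are
\begin{equation}\label{data}
M=JF(x),\quad A=A(x),\quad \sigma_i=\sigma_i(x),\quad \alpha_i=\phi(b_i-a_i-s_i(x)),\quad
\gamma_i=\phi(s_i(x)).
\end{equation}
Then $({\cal P}_B)$ and (\ref{dir}) are precisely the subproblem and the direction of
\cite[Section 4]{grj}. We shall take $\phi$ either continuous, or equal to Wolfe's weight
$\phi_0$, which is $1$ away from $0$. Since $b_i-a_i-s_i(x)\geq(b_i-a_i)/2$, in both cases there
are constants with $0<\underline\alpha\leq\alpha_i\leq\bar\alpha$ and $\gamma_i\leq\bar\alpha$ on
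$S$. Proposition \ref{arc} will always be applied with
$\kappa=(\bar\alpha/\underline\alpha)^{1/2}$.

\smallskip

As for the steepest descent direction of Fliege and Svaiter \cite{fs}, there is a primal
description of (\ref{dir}). With the conventions $0/0=0$ and $c/0=+\infty$ for $c>0$, let
$$
q_i(w)=\frac{\pos{\sigma_iw}^2}{2\alpha_i}+\frac{\nega{\sigma_iw}^2}{2\gamma_i},\qquad
\Phi_B(d)=\max_{1\leq l\leq r}(Md)_l+\sum_{i\in N}q_i(d_i).
$$
The function $w\mapsto vw+q_i(w)$ has minimum $-p_i(v)$, attained only at $w=\delta_i(v)$.

\begin{lem}\label{dual}
The direction $d$ of $B$ is the unique minimizer of $\Phi_B$ on $\Ker A$. It satisfies
$\Phi_B(d)=-\theta_B$ and $Md=U_Nd_N\leq-2\theta_B$. A vector $d\in\Ker A$ is the direction of $B$
as soon as there are $\lambda\in\Lambda$ and $z\in M^T\lambda+\Img A^T$ with
\begin{equation}\label{opt}
z_B=0,\qquad d_i=\delta_i(z_i)\quad(i\in N),\qquad \lambda\cdot Md=\max_l(Md)_l.
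\end{equation}
\end{lem}

\begin{pf}
For $\lambda\in\Lambda$, the only $z\in M^T\lambda+\Img A^T$ with $z_B=0$ has $z_N=U_N^T\lambda$.
For $d\in\Ker A$ we have $\lambda\cdot Md=z_N\cdot d_N$, and so
$\Phi_B(d)\geq-\sum_{i\in N}p_i(z_i)$, with equality exactly when (\ref{opt}) holds. Thus
(\ref{opt}) implies that $d$ minimizes $\Phi_B$ on $\Ker A$. The minimizer is unique, because
$\Phi_B$ is strongly convex in $d_N$ with modulus $1/\bar\alpha$.

Now let $\lambda$ solve $({\cal P}_B)$ and let $d$ be given by (\ref{dir}). The gradient at
$\lambda$ of the objective of $({\cal P}_B)$ is $-Md$, so optimality on $\Lambda$ gives the last
equality in (\ref{opt}). Hence $\Phi_B(d)=-\theta_B$, and
$\max_l(Md)_l=z_N\cdot d_N=-2\theta_B$ since $v\delta_i(v)=-2p_i(v)$.
\end{pf}

To {\em freeze} an index set $E$ means to replace $\gamma_i$ by $0$ for all $i\in E$.

\begin{lem}\label{freeze}
Let $d$ and $h$ be the directions of $B$ before and after freezing $E$, and suppose that
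$\gamma_i\leq\gamma$ for $i\in E$. Then $\|d_N-h_N\|\leq\|U_N\|\sqrt{\bar\alpha\gamma}$. If $r=1$,
then $\|d_N-h_N\|\leq\|U_N\|\,\gamma$.
\end{lem}

\begin{pf}
Let $\theta'_B$ be the value of the frozen subproblem. The objectives of the two subproblems differ
by at most $\frac12\gamma\|U_N\|^2$ on $\Lambda$. Since $\sigma_ih_i\geq0$ for $i\in E\cap N$,
freezing does not affect $\Phi_B(h)$, so that $\Phi_B(h)=-\theta_B'$. By strong convexity,
$$
\frac{\|d_N-h_N\|^2}{2\bar\alpha}\leq\Phi_B(h)-\Phi_B(d)=\theta_B-\theta_B'
\leq\tfrac12\gamma\|U_N\|^2.
$$
If $r=1$, then $\lambda=1$ in both subproblems, and the second bound follows from (\ref{dir}).
\end{pf}

\begin{defi}\label{bal}\em
A basis $B$, with direction $d$, is {\em balanced for $E$} if
\begin{enumerate}[(a)]
\item $\sigma_id_i\geq0$ for all $i\in E$;
\item whenever $i\in B\cap E$, $j\in N$ and $T_{ij}\neq0$, one has $j\in E$ and
$d_j^2/\alpha_j\leq d_i^2/\alpha_i$.
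\end{enumerate}
\end{defi}

With the inward weights of (\ref{data}), these conditions give $|d_j|\leq\kappa\,\sigma_id_i$, as
required in (\ref{dom}). The difficulty in finding a balanced basis is that $d$ changes with $B$.

\begin{thm}\label{pivot}
Suppose that $\gamma_i=0$ for all $i\in E$. Then every basis $B_0$ of $A_{E^c}$ is contained in a
basis of $A$ which is balanced for $E$. Such a basis can be obtained by solving finitely many
convex quadratic programs and finding one vertex of a polyhedron.
\end{thm}

\begin{pf}
{\em Primal exchanges.} Let $D=\{d\in\Ker A:\sigma_id_i\geq0\ \ \forall i\in E\}$. On $D$ we have
$q_i(d_i)=d_i^2/(2\alpha_i)$ for $i\in E$. Take any basis $B\supseteq B_0$, and let $d$ minimize
$\Phi_B$ on $D$. This is a convex quadratic program, and it has a solution by strong convexity.

Suppose that $T_{ij}\neq0$ and $q_j(d_j)>q_i(d_i)$ for some $i\in B\cap E$ and $j\in N$. Then
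$\tilde B=(B\setminus\{i\})\cup\{j\}$ is a basis containing $B_0$, and
$$
\min_D\Phi_{\tilde B}\leq\Phi_{\tilde B}(d)=\Phi_B(d)+q_i(d_i)-q_j(d_j)<\min_D\Phi_B.
$$
We replace $B$ by $\tilde B$ and repeat. No basis can occur twice. In view of (\ref{supp}), we end
with a basis $B\supseteq B_0$ and a minimizer $d$ of $\Phi_B$ on $D$ such that
\begin{equation}\label{local}
i\in B\cap E,\ \ j\in N,\ \ T_{ij}\neq0\quad\Longrightarrow\quad
j\in E\ \text{ and }\ d_j^2/\alpha_j\leq d_i^2/\alpha_i.
\end{equation}
The constraints of the last program are linear, so it has multipliers. There are therefore
$\lambda\in\Lambda$ with $\lambda\cdot Md=\max_l(Md)_l$, and $z\in M^T\lambda+\Img A^T$, such that
\begin{equation}\label{mult}
z_{B_0}=0,\qquad \sigma_iz_i\geq0\ \text{ and }\ z_id_i=0\quad(i\in B\cap E),\qquad
d_j=\delta_j(z_j)\quad(j\in N).
\end{equation}
Since $z_B$ may be nonzero, $d$ need not be the direction of $B$. We now change $B$ and $z$ while
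keeping $d$ and $\lambda$.

\smallskip\noindent
{\em Dual completion.} Let $Z=B_0\cup\{i\in B:d_i\neq0\}$, so that $z_Z=0$. Let $W$ be the set of
indices of the columns of $A$ which do not belong to $\Img A_Z$. Then $W\subseteq E$ and
$W\cap B=B\setminus Z$. We claim that
\begin{equation}\label{W}
d_j=0\quad\text{and}\quad\sigma_jz_j\geq0\qquad(j\in W).
\end{equation}
For $j\in B\setminus Z$, this follows from the definition of $Z$ and from (\ref{mult}). If
$j\in W\cap N$, then $T_{ij}\neq0$ for some $i\in B\setminus Z$. As $i\in E$ and $d_i=0$,
(\ref{local}) gives $d_j=0$. Thus $\delta_j(z_j)=0$, and $\sigma_jz_j\geq0$ because $\alpha_j>0$.
This proves (\ref{W}).

It follows that the polyhedron
$$
\Pi=\{z'\in z+\Img A^T:\ z'_Z=0,\ \ \sigma_jz'_j\geq0\ \ \forall j\in W\}
$$
contains $z$. Every $z'\in\Pi$ agrees with $z$ outside $W$, since the corresponding columns lie in
$\Img A_Z$. Hence $\Pi$ contains no line, and it has a vertex $z'$. The columns indexed by
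$Z'=Z\cup\{j\in W:z'_j=0\}$ span $\Img A$. Otherwise there would be $u$ with $A_{Z'}^Tu=0$ and
$A^Tu\neq0$, and both points $z'\pm\epsilon A^Tu$ would lie in $\Pi$ for small $\epsilon>0$. We
can therefore choose a basis $B'$ of $A$ with $Z\subseteq B'\subseteq Z'$.

We have $z'_{B'}=0$. Let $j\notin B'$. If $j\in W$, then $\gamma_j=0$ and $\sigma_jz'_j\geq0$, so
$\delta_j(z'_j)=0=d_j$. If $j\notin W$, then $j\in N$ and $z'_j=z_j$, so $\delta_j(z'_j)=d_j$ by
(\ref{mult}). By Lemma \ref{dual}, $d$ is the direction of $B'$.

It remains to check Definition \ref{bal} for $B'$. Condition (a) holds because $d\in D$. In (b),
the inclusion $j\in E$ follows from (\ref{supp}), and the inequality is trivial if $d_j=0$. If
$d_j\neq0$, then the $j$th column lies in $\Img A_Z$ by (\ref{W}). It has the same expansion in $B$
and in $B'$, and (\ref{local}) applies.
\end{pf}

The theorem applies to the data (\ref{data}) with $E=I(x)$, because $\phi(0)=0$. It gives a
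stationarity test which needs neither nondegeneracy nor a constraint qualification.

\begin{cor}\label{test}
Let $x\in S$. If $\theta_B=0$ for some basis $B$ at $x$, then $x$ is Pareto KKT-stationary.
Conversely, if $x$ is Pareto KKT-stationary, then $\theta_B=0$ for every basis which is balanced
for $I(x)$.
\end{cor}

\begin{pf}
If $\theta_B=0$ and $\lambda$ solves $({\cal P}_B)$, the vector $z=(0,U_N^T\lambda)$ satisfies
$p_i(z_i)=0$ for all $i$. This is the condition of Definition \ref{kkt}. If $B$ is balanced for
$I(x)$ and $\theta_B>0$, its direction $d$ lies in ${\cal C}_S(x)$ and satisfies $JF(x)d<0$, so $x$
is not stationary.
\end{pf}

\section{GRJ algorithm and its convergence}

\subsection{The algorithm}

The algorithm keeps a threshold $\mu$ which never exceeds the smallest positive slack. The basis is
balanced first for the small positive slacks, and then for the zero slacks.

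\begin{center}
\hrule\vspace{0.25cm}
GRJ pseudocode with balanced bases
\vspace{0.25cm}\hrule
\end{center}
{\small\noindent
{\bf Step 0: Initialization.}\\
- Take $x\in S$, $\beta\in\,]0,1[$, $\eta\in\,]0,1]$ and a continuous weight $\phi$. Set
$\mu:=1$.\\[0.15cm]
{\bf Step 1: Basis selection.}\\
- Set $I=I(x)$, $\ \mu:=\min\big(\{\mu\}\cup\{s_i(x):i\notin I\}\big)$ and
$E=\{i:s_i(x)\leq2\mu\}$. Choose a core $B_0$ for $E$.\\
- (a) In the data (\ref{data}), delete the variables of $I$ and freeze $E\setminus I$. By Theorem
\ref{pivot}, extend $B_0$ to a basis $B_1$ of $A_{I^c}(x)$ which is balanced for
$E\setminus I$.\\
- (b) Return to the full data (\ref{data}). By Theorem \ref{pivot}, extend $B_1$ to a basis $B$
which is balanced for $I$.\\[0.15cm]
{\bf Step 2: Reduced direction.}\\
- Compute $\theta_B$ and the direction $d$ of $B$ for the data (\ref{data}).\\[0.15cm]
{\bf Step 3: Stopping criterion.}\\
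- If $\theta_B=0$, stop.\\[0.15cm]
{\bf Step 4: Feasible Armijo line search.}\\
- Take the largest $t\in\{1,\frac12,\frac14,\ldots\}$ such that $x(t)$ is defined and
\begin{equation}\label{ls}
s(x(t))\geq\tfrac12s(x),\qquad F(x(t))<F(x)+\beta tU_N(x)d_N.
\end{equation}
{\bf Step 5: Update.}\\
- Set $x:=x(t)$ and $\mu:=\min(\mu,\sqrt t)$, and go to Step 1.
\vspace{0.2cm}\hrule}

\bigskip

Freezing serves only to select the basis, and the direction which is followed is that of
\cite{grj}. If the core has $m$ elements, then $B=B_0$ and there is nothing to do in (a) and (b).
The first inequality in (\ref{ls}) is the fraction-to-the-boundary rule of interior point methods.
It takes the place of the feasibility test $s(x(t))\geq0$.

\subsection{Convergence analysis}

We write $\zeta(s)=\max_{[0,s]}\phi$.

\begin{thm}\label{main}
Assume that $({\cal CR})$ holds at every point of $S$ and that $\phi$ is continuous. Let $(x^k)_k$
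be generated by the algorithm from any $x^0\in S$.
\begin{enumerate}[(i)]
\item Every iteration is well defined, $x^k\in S$ and $F(x^{k+1})<F(x^k)$. The algorithm can stop
only at a Pareto KKT-stationary point.
\item Let the sequence be infinite and let $x^*$ be an accumulation point. Then
$F(x^k)\to F(x^*)$, and $x^*$ is Pareto KKT-stationary in each of the following cases:
\begin{enumerate}[(a)]
\item $\displaystyle\int_0^1\frac{ds}{\sqrt{\zeta(s)}}=+\infty$;
\item $\displaystyle\int_0^1\frac{ds}{\zeta(s)}=+\infty$, and either $x^*$ is nondegenerate or
$r=1$.
\end{enumerate}
\end{enumerate}
\end{thm}

\begin{pf}
(i) Step 1 is finite by Theorem \ref{pivot}, and Step 3 is justified by Corollary \ref{test}. Let
$\theta_B>0$, and apply Proposition \ref{arc} with $\bar x=x$. For small $t$, the positive slacks
satisfy (\ref{ls}) by continuity. The zero slacks stay nonnegative: for $i\in I\cap N$ this is
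because $\sigma_id_i\geq0$, and for $i\in I\cap B$ it follows from Proposition \ref{arc}(iii) with
$h=d$. Since $U_Nd_N\leq-2\theta_B$, the estimate (\ref{taylor}) gives the Armijo inequality as
soon as
\begin{equation}\label{arm}
t\|d_N\|\leq\tau\qquad\text{and}\qquad\|d_N\|\,\omega(t\|d_N\|)<2(1-\beta)\theta_B.
\end{equation}
Hence Step 4 is finite, and (i) follows.

\smallskip\noindent
(ii) We begin with a bound which is valid for all bases, however ill-conditioned.

\begin{lem}\label{low}
If $x^*\in S$ is not Pareto KKT-stationary, there is $\theta^*>0$ such that
$\theta_B\geq\theta^*$ for every $x\in S$ near $x^*$ and every basis $B$ at $x$.
\end{lem}

\begin{pf}
Let $B^*$ be a basis at $x^*$ which is balanced for $I(x^*)$, and let $h^*$ be its direction. By
Corollary \ref{test} and Lemma \ref{dual}, $JF(x^*)h^*<0$. For $x\in S$ near $x^*$, let $h(x)$ be
the vector of $\Ker A(x)$ which agrees with $h^*$ outside $B^*$. It depends continuously on $x$. By
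Definition \ref{bal} and Proposition \ref{arc}(iii), $\sigma_ih_i(x)\geq0$ for all $i\in I(x^*)$.
For $i\notin I(x^*)$, both weights are bounded away from $0$ near $x^*$. So there are $c,Q>0$ such
that $JF(x)h(x)\leq-c$ and $\sum_{i=1}^nq_i(h_i(x))\leq Q$ near $x^*$. For any basis $B$ at $x$ and
any $v>0$, Lemma \ref{dual} gives
$$
-\theta_B\leq\Phi_B(vh(x))\leq-cv+Qv^2.
$$
Taking $v=c/(2Q)$, we obtain the claim with $\theta^*=c^2/(4Q)$.
\end{pf}

We resume the proof of (ii). The quantities used in Steps 2--4 of iteration $k$, and the values of
$I$, $E$ and $\mu$ set in its Step 1, carry the index $k$ when needed. The letters
$c_1,c_2,\ldots$ denote positive constants independent of $k$. By monotonicity,
$F(x^k)\to F(x^*)$. In particular, the numbers $\Delta_k=f_1(x^k)-f_1(x^{k+1})$ have a finite sum.
Suppose that $x^*$ is not Pareto KKT-stationary. Apply Proposition \ref{arc} at $x^*$, and shrink
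$V$ so that Lemma \ref{low} holds on $S\cap V$.

\smallskip\noindent
{\em The steplengths have a finite sum.} If $x^k\in V$, the Armijo inequality gives
\begin{equation}\label{tk}
t_k\leq\Delta_k/(2\beta\theta^*).
\end{equation}
This occurs for infinitely many $k$. Since $(\mu_k)$ is nonincreasing and
$\mu_{k+1}\leq\sqrt{t_k}$, we get $\mu_k\to0$. Let $k$ be large and $x^k\in V$. By Proposition
\ref{arc}(i), $E_k\subseteq I(x^*)$ and the current basis is a basis at $x^*$. Hence
$\|d_N\|\leq\bar\alpha K$, and $t_k\|d_N\|\leq\tau$ by (\ref{tk}). Proposition \ref{arc}(ii) then
gives $\|x^{k+1}-x^k\|\leq c_1\Delta_k$.

Choose a large $k_0$ such that $\|x^{k_0}-x^*\|+c_1\sum_{k\geq k_0}\Delta_k$ is smaller than the
radius of $V$. By induction, $x^k\in V$ for all $k\geq k_0$. The preceding facts thus hold for all
large $k$, and
\begin{equation}\label{sum}
\sum_kt_k<+\infty.
\end{equation}

\noindent
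{\em Eventually, only the slacks lower the threshold.} Let $k$ be large and
$0<t\leq\mu_k/(2\bar\alpha K^2)$. Since $\mu_k\to0$ and $\theta_B\geq\theta^*$, condition
(\ref{arm}) holds. The positive slacks are at least $\mu_k$, and they change by at most
$\bar\alpha K^2t\leq\mu_k/2$. The zero slacks stay nonnegative as in (i), because
$I_k\subseteq I(x^*)$. So $t$ satisfies (\ref{ls}), and consequently
$t_k\geq\mu_k/(4\bar\alpha K^2)$. For large $k$ this implies $\sqrt{t_k}\geq\mu_k$, whence
\begin{equation}\label{mu}
\mu_{k+1}=\min\big(\{\mu_k\}\cup\{s_i(x^{k+1}):i\notin I_{k+1}\}\big).
\end{equation}

\noindent
{\em The direction is close to the frozen one.} By (\ref{ls}), $I_{k+1}\subseteq I_k$. Hence $I_k$
is equal to a fixed set $I$ for large $k$. Fix such a $k$. For $j\in I\cap N$ we have
$0=s_j(x^{k+1})=t_k\sigma_jd_j$. For $i\in I\cap B$, the $i$th row of $T$ is supported in $I$.
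Therefore $d_I=0$.

Now $N\setminus I=I^c\setminus B_1$, so $\Phi_B$ coincides, on the vectors which vanish on $I$,
with the function $\Phi_{B_1}$ of the problem in which $I$ is deleted and nothing is frozen. By
Lemma \ref{dual}, $d_{I^c}$ is the direction of $B_1$ in that problem. By (\ref{supp}), the tableau
and the reduced Jacobian of $B_1$ are submatrices of those of $B$. Let $h\in\Ker A(x^k)$ be the
direction of $B_1$ in Step 1(a), extended by $0$ on $I$. The outward weights on $E_k$ are at most
$\zeta(2\mu_k)$, so Lemma \ref{freeze} gives
\begin{equation}\label{dh}
\|d_N-h_N\|\leq K\sqrt{\bar\alpha\,\zeta(2\mu_k)},\qquad\text{and}\qquad
\|d_N-h_N\|\leq K\zeta(2\mu_k)\quad\text{if } r=1.
\end{equation}

\noindent
{\em The small slacks decrease slowly.} Put $\chi=\sqrt\zeta$ in case (a) and $\chi=\zeta$ in case
(b). We claim that, for large $k$,
\begin{equation}\label{slow}
s_i(x^{k+1})\geq s_i(x^k)-c_2t_k\,\chi(2\mu_k)\qquad(i\in E_k\setminus I).
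\end{equation}
If $i\in N$, then $\sigma_id_i\geq-K\zeta(2\mu_k)$ by (\ref{dir}). This suffices, since
$\zeta(2\mu_k)\leq1$ for large $k$. If $x^*$ is nondegenerate, then $A_{E_k^c}(x^k)$ has rank $m$,
the basis is the core, and no index of $E_k$ is basic.

In the remaining cases, let $i\in B\cap E_k\setminus I$, so that $i\in B_1$ and
$\sigma_ih_i\geq0$. Suppose that $T_{ij}(x^k)\neq0$. Then $j\in E_k\subseteq I(x^*)$ by
(\ref{supp}). If $j\in I$, then $h_j=0$. If $j\notin I$, then $|h_j|\leq\kappa\,\sigma_ih_i$,
because $B_1$ is balanced. Thus (\ref{dom}) holds, and (\ref{slow}) follows from Proposition
\ref{arc}(iii) and (\ref{dh}).

\smallskip\noindent
{\em Conclusion.} For $i\notin E_k$, (\ref{ls}) gives $s_i(x^{k+1})>\mu_k$. For
$i\in E_k\setminus I$, we have $s_i(x^k)\geq\mu_k$, and both (\ref{ls}) and (\ref{slow}) apply. By
(\ref{mu}), there is $k_1$ such that
$$
\mu_{k+1}\geq\mu_k/2\qquad\text{and}\qquad\mu_k-\mu_{k+1}\leq c_2t_k\,\chi(2\mu_k)
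\qquad(k\geq k_1).
$$
As $\chi$ is nondecreasing,
$$
\int_{\mu_{k+1}}^{\mu_k}\frac{ds}{\chi(4s)}\leq\frac{\mu_k-\mu_{k+1}}{\chi(2\mu_k)}\leq c_2t_k.
$$
We sum over $k\geq k_1$, and use $\mu_k\to0$ and (\ref{sum}). It follows that $1/\chi$ is
integrable near $0$, contrary to the hypothesis.
\end{pf}

\begin{rem}\em
If $\phi$ is differentiable at $0$, even only from the right, then $\zeta(s)=O(s)$. Case (b) thus
covers all the problems and all the weights of \cite[Theorem 5.1]{grj}, without $({\cal H})$. It
also covers weights which behave like $s\log(1/s)$ near $0$. The integral test is that of Osgood's
uniqueness theorem for differential equations. Case (a) holds for every $\phi$ which is twice
differentiable at $0$, such as $\phi(s)=s^2$. With such a weight and affine constraints of full
rank, nothing is required of the problem beyond $F\in C^1$.
\end{rem}

\begin{rem}\em
Two questions are left open. We do not know whether the square root in (a) can be removed when
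$r\geq2$ and $x^*$ is degenerate. We also have no polynomial bound on the number of exchanges in
Theorem \ref{pivot}.
\end{rem}

\subsection{Iteration complexity}

Theorem \ref{main} gives no rate. We obtain one by following the frozen direction itself, with
Wolfe's weight $\phi_0$. The line search then uses the original test of \cite{grj}.

\begin{center}
\hrule\vspace{0.25cm}
GRJ iteration with $\varepsilon$-active sets
\vspace{0.25cm}\hrule
\end{center}
{\small\noindent
{\bf Step 0.} If $x$ is Pareto KKT-stationary (Corollary \ref{test}), stop. Otherwise set
$\varepsilon:=1$.\\[0.15cm]
{\bf Step 1.} In the data (\ref{data}) with $\phi=\phi_0$, freeze
$E=\{i:s_i(x)\leq\varepsilon\}$. Extend a core for $E$ to a basis $B$ which is balanced for $E$,
and compute $\theta_B$ and $d$ for the frozen data.\\[0.15cm]
{\bf Step 2.} If $\theta_B\geq\varepsilon^2$, look for the largest
$t\in\{1,\frac12,\ldots,\varepsilon^2\}$ such that $x(t)$ is defined, $x(t)\in S$ and
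$F(x(t))<F(x)+\beta tU_N(x)d_N$. If there is one, accept $\varepsilon$ and take $x(t)$ as the next
iterate.\\[0.15cm]
{\bf Step 3.} In all other cases, reject $\varepsilon$, halve it and go to Step 1.
\vspace{0.2cm}\hrule}

\bigskip

Let $P$ be the projection onto the box $[a,b]$. We measure stationarity by the KKT residual with
bounded multipliers,
$$
\varrho_R(x)=\min\Big\{\big\|x-P\big(x-JF(x)^T\lambda-A(x)^Tu\big)\big\|_\infty:\
\lambda\in\Lambda,\ \|u\|\leq R\Big\}.
$$
This function is continuous, and its zeros in $S$ are Pareto KKT-stationary.

\begin{thm}\label{rate}
Assume that $({\cal CR})$ holds at every point of $S$ and that $JF$ and $JG$ are locally
Lipschitz. Then each iteration above is finite. There are constants $R$ and $C$, independent of
$x^0\in S$, such that the iterates at which the method does not stop satisfy
$$
\sum_k\varrho_R(x^k)^2\ \leq\ C\min_{1\leq l\leq r}\Big(f_l(x^0)-\min_Sf_l\Big).
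$$
In particular, at most $O(\varepsilon^{-2})$ iterates have a residual larger than a given
$\varepsilon>0$, and every accumulation point is Pareto KKT-stationary.
\end{thm}

\begin{pf}
Cover $S$ by finitely many balls given by Proposition \ref{arc}, and take constants $\tau$, $K$ and
$L$ valid for all of them. Put
$$
c=\min\Big(\frac1K,\frac{1-\beta}{2L}\Big),\qquad
\bar\varepsilon=\min\Big(\tau,\frac c{2K}\Big),\qquad R=K\max_S\|JF\|.
$$
All the weights are $0$ or $1$, so $\|d_N\|^2=2\theta_B$ and $U_Nd_N\leq-\|d_N\|^2$. Consider a
trial with $\varepsilon\leq\bar\varepsilon$, at a point $x$ of the ball centred at $\bar x$. Then
$E\subseteq I(\bar x)$, $B$ is a basis at $\bar x$, and $\|d_N\|\leq K$.

Suppose first that $\theta_B\geq\varepsilon^2$, so that $\|d_N\|\geq\varepsilon$. Let
$0<t\leq c\varepsilon/\|d_N\|$. Then $t\leq c$ and $t\|d_N\|\leq\tau$. The variables outside $E$
move by at most $Kt\|d_N\|\leq\varepsilon$. The slacks of $E$ do not decrease, by Definition
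\ref{bal} and Proposition \ref{arc}(iii) with $h=d$. Hence $x(t)\in S$. The Armijo inequality
follows from (\ref{taylor}), because $Lt<1-\beta$. Since
$c\varepsilon/(2\|d_N\|)\geq\varepsilon^2$, the value $\varepsilon$ is accepted, with a steplength
$t\geq c\varepsilon/(2\|d_N\|)$. Every criterion decreases by at least
$\beta t\|d_N\|^2\geq\beta c\,\varepsilon^2/2$.

Suppose next that $\theta_B<\varepsilon^2$. Let $\lambda$ solve $({\cal P}_B)$, and put
$u=-A_B^{-T}JF_B^T\lambda$ and $z=JF^T\lambda+A^Tu=(0,U_N^T\lambda)$. Then $\|u\|\leq R$. For each
$i$, either $|z_i|\leq\sqrt2\,\varepsilon$, or $i\in E$ and $\sigma_iz_i>0$. In the latter case,
the $i$th component of $x-P(x-z)$ is at most $s_i(x)\leq\varepsilon$ in absolute value. We have
thus shown that
\begin{equation}\label{rej}
\varrho_R(x)\leq\sqrt2\,\varepsilon\qquad\text{whenever a value }
\varepsilon\leq\bar\varepsilon\text{ is rejected.}
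\end{equation}
In particular, at a nonstationary point $x^k$ some value $\varepsilon_k$ is accepted.

If $\varepsilon_k>\bar\varepsilon$, every criterion decreases by at least
$2\beta t\theta_B\geq2\beta\bar\varepsilon^{\,2}\varepsilon_k^2$. So in all cases
$$
F(x^k)-F(x^{k+1})\geq\beta\min(c/2,\,2\bar\varepsilon^{\,2})\,\varepsilon_k^2.
$$
If $2\varepsilon_k\leq\bar\varepsilon$, then $2\varepsilon_k$ was rejected, and
$\varrho_R(x^k)\leq2\sqrt2\,\varepsilon_k$ by (\ref{rej}). Otherwise
$\varrho_R(x^k)\leq\|b-a\|_\infty\leq2\|b-a\|_\infty\,\varepsilon_k/\bar\varepsilon$. Summing over
$k$ gives the stated inequality. If the sequence is infinite, then $\varrho_R(x^k)\to0$, and the
last claim follows by continuity.
\end{pf}

\section{Examples}

The three examples below have one criterion. Repeating it gives examples for any $r$.

\subsection{The steplengths cannot be bounded below}

The proof of \cite[Theorem 5.1]{grj} rests on the fact that, under $({\cal H})$, the steplengths
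stay away from $0$ near a nonstationary accumulation point. Near a degenerate point, no choice of
basis provides such a bound. Consider
$$
\Min\ 2x_1+2x_2+x_3+x_4+x_5\quad\text{subject to}\quad x_1-x_2+x_3-x_4=0,\quad
x\in[0,1]^4\times[-1,1].
$$
The origin is not stationary. At $x=(\xi,\xi,0,0,0)$ with $0<\xi<1$, the basis $\{3\}$ gives the
reduced costs $(1,3,0,2,1)$ and $d_3=-2\phi(\xi)<0$, so no step is feasible. The basis $\{1\}$
gives $(0,4,-1,3,1)$ and $d_1=-4\phi(\xi)-\phi(1)$, so a feasible step satisfies
$t\leq\xi/\phi(1)$. The bases $\{4\}$ and $\{2\}$ are symmetric to these. This is why the proof of
Theorem \ref{main} works with the sum of the steplengths.

\subsection{The integral condition in case (b) is sharp}

Let $\phi$ be continuous and nondecreasing on $\R_+$, with $\int_0^1ds/\phi(s)<+\infty$. Consider
$$
\Min\ x_1+x_2\quad\text{subject to}\quad x_3=0,\quad x\in[0,1]^2\times[-1,1].
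$$
The feasible set is nondegenerate, the only basis is $\{3\}$, and the only stationary point is the
origin. The direction is $(-\phi(x_1),-\phi(x_2),0)$. Start from $(\xi,1,0)$ with $0<\xi<1$. By
(\ref{ls}), $x_1^k>0$ for all $k$, and therefore
$$
\sum_kt_k=\sum_k\frac{x_1^k-x_1^{k+1}}{\phi(x_1^k)}\leq\int_0^\xi\frac{ds}{\phi(s)}.
$$
For small $\xi$, this sum is less than $1/(2\phi(1))$. Then $x_2^k\geq1/2$ for all $k$, and the
limit of the iterates is not stationary.

\subsection{The Mangasarian--Fromovitz condition is not sufficient}

Let $\phi(s)=\min(s^2,1)$, and consider
$$
\Min\ x_1+x_3+x_4\quad\text{subject to}\quad x_3-x_4-x_1^2x_2=0,\quad
x\in[-1,1]^2\times[0,2]^2.
$$
On $S$ we have $|x_3-x_4|\leq1$, so $x_3$ and $x_4$ are never at opposite bounds. The equation
$A(x)d=0$ fixes only $d_3-d_4$ in terms of $(d_1,d_2)$. Hence, at every $x\in S$, it has a
solution with $\sigma_id_i>0$ for all $i\in I(x)$. This is the Mangasarian--Fromovitz condition.

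Let $x=(\xi,0,0,0)$, where $\xi\in\,]0,1[$ is not a dyadic rational. Then
$A(x)=(0,-\xi^2,1,-1)$, and there are three bases. For $B=\{3\}$, we find
$(d_1,d_2,d_4)=(-1,-\xi^2,0)$, and
$$
x_3(t)=-t\xi^2(\xi-t)^2<0\qquad\text{for all } t\in\{1,\tfrac12,\tfrac14,\ldots\}.
$$
For $B=\{4\}$, the variable $x_4(t)$ is given by the same expression. For $B=\{2\}$, the arc is
$(\xi-t,0,0,0)$. It ends at $t=\xi$, where $A_B$ becomes singular and the implicit function theorem
ceases to apply.

Consequently, from $x^0=(\frac13,0,0,0)$ and for every choice of bases, the iterates have the form
$(\xi_k,0,0,0)$ with $\xi_k>0$ not dyadic. This is so with the line search (\ref{ls}) and with
that of \cite{grj}. No point $(\xi,0,0,0)$ with $\xi\geq0$ is stationary, since $(-1,0,0,0)$ is a
feasible descent direction there. Thus $({\cal CR})$, which fails here at the origin, cannot be
replaced in Theorem \ref{main} by the Mangasarian--Fromovitz condition, or by any weaker one such
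as Abadie's.

\end{document}
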